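# Smoothing with Correlated Data: The Nugget and the Critical Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Han proposed a Mallows-type score for choosing the smoothing and correlation parameters of a penalized likelihood regression together. We study its minimizer in two settings.

In the first, the covariates are random, independent or clustered, and independent of the errors. The errors obey only size and nondegeneracy conditions. The working model has limited complexity and bounded precision matrices, and the degrees of freedom are capped at a fractional power of $n$. If the model has a free nugget, fitted away from its boundary, the selected smoothing parameter is asymptotically optimal for the selected correlation matrix, under squared error modulo constants, however wrong the model may be. Among regular stationary models a free nugget is also necessary, so ARMA$(p,q)$ models are robust in this sense exactly when $q\ge p$.

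In the second setting, periodic cubic splines are fitted on a randomly ordered grid, with a correct Gaussian model and no cap. The minimizer is consistent for all invertible MA(1) errors if and only if the degrees-of-freedom penalty is inflated by a factor of at least $49/40$. The uninflated score can thus be inconsistent even when the model is right.

*AMS 2000 subject classifications.* Primary 62G08; secondary 62G20, 62M10, 46L54.

*Key words and phrases:* correlated data, free probability, Mallows' $C_L$, misspecification, nugget.

## 1 Introduction

Let $Y_i=\eta_0(x_i)+\epsilon_i$, $i=1,\dots,n$, with correlated errors. Given a working covariance $\sigma^2W^{-1}$ and a roughness functional $J$, the penalized likelihood estimate $\eta_{\lambda,W}$ minimizes

$$(\mathbf Y-\boldsymbol\eta)^TW(\mathbf Y-\boldsymbol\eta)+n\lambda J(\eta).\tag{1.1}$$

Write $\mathbf e$ for the residual vector and $A$ for the smoothing matrix, which maps $W^{1/2}\mathbf Y$ to $W^{1/2}(\mathbf Y-\mathbf e)$. Gu and Han (2008) choose $\lambda$, and $W$ from a model $\mathcal W$, by minimizing

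$$V_\alpha(\lambda,W)=\log\frac{\mathbf e^TW\mathbf e}{n}-\frac1n\log|W|+\frac{2\alpha\,\mathrm{tr}A}{n-\mathrm{tr}A}.\tag{1.2}$$

For $\alpha=1$ and a correct Gaussian model, they showed that the score tracks a Kullback–Leibler loss along nonrandom sequences with $\mathrm{tr}A=o(n)$. On empirical grounds they recommended $\alpha$ between 1.2 and 1.4.

They left three matters open. Robustness to a wrong correlation model was unknown. They suggested that models of the form "$\delta I$ plus a nonnegative definite matrix" should be safe. And they saw failures with MA(1) errors, which appeared to fade as $n$ grew.

All three turn on the *nugget*, the white noise component of the working covariance. For $\mathrm{tr}W=n$, let $W_t$ be $(W^{-1}+tI)^{-1}$ rescaled to trace $n$. The nugget is *free* at $W$ if $W_t\in\mathcal W$ for all small $|t|$.

**Example 1.1 (Explicit nugget)** Let $W^{-1}\propto\delta I+\Psi(\gamma)$, with $\Psi(\gamma)\ge0$ and $\delta\ge\delta_*>0$ a parameter. The nugget can always be increased, and it is free when $\delta>\delta_*$. □

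**Example 1.2 (MA(1) and longitudinal models)** Adding white noise to an MA(1) process, or to a random intercept model, gives a process of the same kind. The nugget is free unless the correlation parameter is at its largest permitted size. □

**Example 1.3 (AR(1) model)** An AR(1) process with nonzero coefficient plus white noise is not AR(1), so the nugget is not free. □

Our first results concern wrong models. They assume a random design independent of the errors, bounded $W$, capped degrees of freedom, and the regularity conditions of Section 4.1.

- With $\alpha=1$ and a nugget fitted away from its boundary, the selected $\lambda$ is asymptotically optimal for the selected $W$. The errors need not be Gaussian, stationary or mixing (Theorem 4.3).
- If the nugget can only be increased, a cubic spline fit still has asymptotically at most $16/15$ times the loss of the best fit that ignores the correlation (Theorem 4.3).
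- Among regular stationary models, only those with a free nugget are robust (Theorem 4.4).

We then remove the cap, for periodic cubic splines on a randomly ordered grid with a correct Gaussian model. An overfitted spline acts as a nugget itself, and the score may prefer it to the true one. The factor $\alpha=1$ is safe for AR(1) errors. For MA(1) errors the smallest safe factor is exactly $49/40$, and for MA$(q)$ errors no factor below $q$ is safe (Theorem 5.2).

The notion of optimality is that of Li (1986). Wang (1998) and Opsomer, Wang, and Yang (2001) discuss selection rules for correlated errors. Hall, Lahiri, and Polzehl (1995) studied cross-validation for unweighted kernel estimates with dependent errors, and Krivobokova and Kauermann (2007) compared AIC and REML under a wrong correlation structure. The closest optimality theory under misspecification is that of Xu and Huang (2012). It concerns leave-subject-out cross-validation with independent subjects and a predetermined working correlation, and they caution that (1.2) need not suit a wrong model.

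Several ingredients have precedents. The ratio $\kappa$ below is of the kind introduced by Takeuchi (1976). The link between a heterogeneity score and the information equality goes back to Chesher (1984), and the nugget score equation under misspecification appears in Rivera (2026). Zhang et al. (2024) showed that random regressors protect least squares inference against correlated errors. Minimal penalties are due to Birgé and Massart (2007), and Atanasov, Zavatone-Veth, and Pehlevan (2024) applied free probability to ridge regression with correlated samples.

Sections 2 and 3 set up the estimate and the score. Section 4 treats misspecification and Section 5 unrestricted minimization. Section 6 contains remarks, and the appendix proves a concentration lemma.

## 2 Penalized Likelihood Estimation

Throughout, $c$ and $C$ denote positive constants, and $\mathbf g=(g(x_1),\dots,g(x_n))^T$. Let the $x_i$ have distribution $F$, and put $\langle g,h\rangle=\mathrm{Cov}_F(g,h)$ and $\|g\|^2=\langle g,g\rangle$. With arbitrary errors the level of $\eta_0$ is not identifiable, so we use the loss

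$$L(\lambda,W)=\|\eta_{\lambda,W}-\eta_0\|^2 .$$

**Assumption A** The space $\mathcal H$ in which (1.1) is minimized is spanned by the constants, on which $J$ vanishes, and by centered orthonormal functions $\phi_\nu$ with $J(\phi_\nu,\phi_{\nu'})=\rho_\nu\delta_{\nu\nu'}$. The $\rho_\nu$ are nondecreasing, and $\rho_\nu\sim c\nu^r$ for some $r>1$. With $a_\nu=(1+\lambda\rho_\nu)^{-1}$, one has $\sup_x\sum_\nu a_\nu\phi_\nu^2(x)\le C\lambda^{-1/r}$ for $\lambda\le1$. Finally, $0<J(\eta_0)<\infty$.

**Example 2.1 (Cubic spline)** Take $J(\eta)=\int_0^1\ddot\eta^2$, and let $F$ have a positive continuous density on $[0,1]$. Weyl's eigenvalue asymptotics and the interpolation inequality $\sup g^2\le C\lambda^{-1/4}(\int g^2+\lambda\int\ddot g^2)$ give the conditions on $\mathcal H$, with $r=4$. □

Write $\|g\|_\lambda^2=\|g\|^2+\lambda J(g)$. For centered $g$ and $K\ge1$, Assumption A implies

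$$\sup g^2\le C\lambda^{-1/r}\|g\|_\lambda^2,\qquad \sup_x\sum_{\nu>K}a_\nu\phi_\nu^2(x)\le CK^{1-r}/\lambda .\tag{2.1}$$

The first bound is Cauchy–Schwarz. The second, for large $K$, follows by comparing $a_\nu$ with its value at $\lambda=K^{-r}$; we use it only for large $K$.

Let $\theta_\nu=\langle\eta_0,\phi_\nu\rangle$ and define

$$b=\sum(1-a_\nu)\theta_\nu\phi_\nu,\qquad B=\|b\|^2,\qquad S_j=\sum a_\nu^j,\qquad R_0=B+\lambda^{-1/r}/n .$$

As $\lambda\to0$,

$$c\lambda^2\le B\le\lambda J(\eta_0),\qquad S_1\sim c\lambda^{-1/r},\qquad S_2/S_1\to1-1/r .\tag{2.2}$$

Hence $R_0\ge cn^{-2r/(2r+1)}$ and $\min_\lambda R_0=O(n^{-r/(r+1)})$.

In Section 4, $\lambda$ ranges over $\Lambda_n=[\lambda_*,1/\log n]$, where $\lambda_*=n^{-\beta_0}$ for a fixed $\beta_0\in[1,r)$. This range contains the minimizer of $R_0$. It allows degrees of freedom up to order $n^{\beta_0/r}$.

## 3 Tuning Parameter Selection

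The score is unchanged when $\lambda$ and $W$ are multiplied by a common constant, so in Sections 3 and 4 we take $\mathrm{tr}W=n$. Let $N$ be an $n\times(n-1)$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$. Eliminating the constant from (1.1) replaces $W$ by

$$\tilde W=W-\frac{W\mathbf 1\mathbf 1^TW}{\mathbf 1^TW\mathbf 1}=N(N^TW^{-1}N)^{-1}N^T .$$

Define

$$s=\frac{\boldsymbol\epsilon^T\tilde W\boldsymbol\epsilon}{n},\qquad v=\frac{\boldsymbol\epsilon^T\tilde W^2\boldsymbol\epsilon}{n},\qquad \kappa=\frac vs,\qquad \ell(W)=\log s-\frac1n\log|W| .$$

We shall see that $v$ is the noise variance that acts on the fit, while $s$ is the variance that the score assumes. Put $\sigma_\epsilon^2=n^{-1}\sum(\epsilon_i-\bar\epsilon)^2$. If $W\le MI$, then

$$s\le M\sigma_\epsilon^2,\qquad v\le Ms,\qquad s^2\le\sigma_\epsilon^2v,\tag{3.1}$$

the last by Cauchy–Schwarz and $\tilde W\mathbf 1=\mathbf 0$.

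The next lemma shows that $1-\kappa$ is the derivative of the profile criterion $\ell$ with respect to the nugget.

**Lemma 3.1** *If $W\le MI$, $s>0$ and $|t|\le1/(2M)$, then $\ell(W_t)\le\ell(W)+t(1-\kappa)+4M^2t^2$.*

*Proof.* The formula for $\ell$ is scale invariant, so

$$\ell(W_t)=\log\{\boldsymbol\epsilon^T\tilde W(I+t\tilde W)^{-1}\boldsymbol\epsilon/n\}+n^{-1}\log|W^{-1}+tI| .$$

The derivative at zero is $-v/s+\mathrm{tr}W/n=1-\kappa$. The second term is concave in $t$. The second derivative of the first is at most $2\|\tilde W(I+t\tilde W)^{-1}\|^2\le8M^2$. □

## 4 Asymptotic Optimality

### 4.1 General Theory

Assumption A is in force throughout this section, along with the following conditions.

**Condition C.1** The design is independent of $\boldsymbol\epsilon$. It splits into independent blocks of size at most $m_n=n^{o(1)}$. There are constants $\zeta_0\ge\zeta_1\ge\cdots\to0$ such that, for centered $g,h\in\mathcal H$, $\mathrm{Cov}(\mathbf g)\ge c\|g\|^2I$ and

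$$\max_i\sum_{j\ne i}|E\,g(x_i)h(x_j)|\le\zeta_k\|g\|\|h\|\quad\text{whenever } g\perp\phi_1,\dots,\phi_k .$$

If $\zeta_0>0$, then also $\sum\rho_\nu^2\theta_\nu^2=\infty$.

Independent covariates satisfy C.1 with $\zeta_0=0$. The design conditions also hold for independent, identically distributed clusters of size $m$ whose joint density relative to $F^m$ is bounded above and below, since the pairwise covariance operators are then compact. The last clause of C.1 excludes only saturation. For cubic splines with uniform design it holds unless $\eta_0$ has four derivatives and satisfies the natural boundary conditions. The blocks place no restriction on the errors or on $W$.

**Condition C.2** For a constant $M$, every $W\in\mathcal W$ satisfies $W\le MI$. The set $\{W^{-1}:W\in\mathcal W\}$ can be covered by $\exp(n^{o(1)})$ balls of spectral-norm radius $n^{-2}$.

**Condition C.3** $\sigma_\epsilon^2=O_p(1)$, $\sup_{\mathcal W}1/s=O_p(1)$, and $\sup_{\mathcal W}\max_i|(\tilde W\boldsymbol\epsilon)_i|=O_p(n^{1/3})$.

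Conditions C.2 and C.3 are verified in Section 4.2. Put

$$R(\lambda,W)=B+vS_2/n,$$

the risk of the corresponding smoother in white noise of variance $v$.

**Theorem 4.1** *Under Conditions C.1–C.3, uniformly over $\Lambda_n\times\mathcal W$,*

$$L=R\{1+o_p(1)\},\qquad V_\alpha=\ell(W)+\frac Rs+2(\alpha-\kappa)\frac{S_1}n+o_p(R).\tag{4.1}$$

For centered $g,h$, write

$$G(g,h)=n^{-1}\mathbf g^T\tilde W\mathbf h,\qquad z(h)=n^{-1}\boldsymbol\epsilon^T\tilde W\mathbf h,\qquad z_\nu=z(\phi_\nu).$$

Put $b'=\sum a_\nu(1-a_\nu)\theta_\nu\phi_\nu$ and $\|\cdot\|_*=\|\cdot\|_{\lambda_*}$. The proof of the theorem conditions on $\boldsymbol\epsilon$, so we may treat the bounds in C.3 as deterministic. By (3.1), $s$ and $v$ are then bounded above and below, and $R\asymp R_0\to0$ uniformly. The following lemma is proved in the appendix.

**Lemma 4.1** *With conditional probability tending to one, uniformly over $\Lambda_n\times\mathcal W$:*

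*(i) $|G(g,h)-EG(g,h)|\le o(1)\|g\|_*\|h\|_*$ for all centered $g,h\in\mathcal H$;*

*(ii) $\sum a_\nu^jz_\nu^2=vS_j/n+o(R_0)$ for $j=1,2$;*

*(iii) $z(b)$, $z(b')$ and, for each fixed $\nu$, $z_\nu^2$ are $o(R_0)$.*

*Proof of Theorem 4.1.* Let $\Pi_k$ be the projection on $\phi_1,\dots,\phi_k$. We have $|\tilde W_{ij}|\le M$ and $n-M\le\mathrm{tr}\tilde W\le n$. Hence C.1 and Lemma 4.1(i) give

$$|G(g,h)-\langle g,h\rangle|\le\{M\zeta_0\|\Pi_kg\|+M\zeta_k\|g\|+o(1)\|g\|_*\}\|h\|_* .\tag{4.2}$$

They also give $EG(h,h)\ge c\|h\|^2$, and therefore

$$G(h,h)+\lambda J(h)\ge c\|h\|_\lambda^2 .\tag{4.3}$$

*The fit.* Let $g$ be the centered version of $\eta_{\lambda,W}-\eta_0$. It solves

$$G(g,h)+\lambda J(g+\eta_0,h)=z(h)\quad\text{for all centered }h .$$

With $G$ replaced by $\langle\cdot,\cdot\rangle$, the solution is $g^*=\sum a_\nu z_\nu\phi_\nu-b$.

Lemma 4.1(ii) and $\lambda_*J(b)\le J(\eta_0)/n$ show that $\|g^*\|_*^2=O(R)$. For fixed $k$ we also have $\zeta_0\|\Pi_kg^*\|=o(R^{1/2})$. This follows from Lemma 4.1(iii), since $\|\Pi_kb\|=O(\lambda)$ while $B/\lambda^2\to\infty$ when $\zeta_0>0$. Letting $n\to\infty$ and then $k\to\infty$ in (4.2),

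$$|G(g^*,h)-\langle g^*,h\rangle|\le o(R^{1/2})\|h\|_* .$$

Subtract the two normal equations, take $h=g-g^*$, and apply (4.3). This gives $\|g-g^*\|_\lambda=o(R^{1/2})$.

By Lemma 4.1,

$$\|g^*\|^2=B-2z(b')+\sum a_\nu^2z_\nu^2=R+o(R).$$

Thus both $L$ and $G(g,g)$ equal $R+o(R)$. Since $|z(h)|\le(\sum a_\nu z_\nu^2)^{1/2}\|h\|_\lambda$,

$$z(g)=\sum a_\nu z_\nu^2-z(b)+o(R)=vS_1/n+o(R).$$

Therefore

$$\mathbf e^TW\mathbf e/n=s-2z(g)+G(g,g)=s+R-2vS_1/n+o(R).\tag{4.4}$$

*The trace.* Let $\mathsf G$ be the matrix of $G$ in the basis $a_\nu^{1/2}\phi_\nu$, and put $\mathsf E=\mathsf G-\mathrm{diag}(a_\nu)$. The penalty has matrix $\mathrm{diag}(1-a_\nu)$ in this basis, so

$$\mathrm{tr}A=1+\mathrm{tr}\{(I+\mathsf E)^{-1}\mathsf G\}.$$

By (4.2) and (4.3), $\mathsf E$ and $(I+\mathsf E)^{-1}$ are bounded, and $\|\mathsf E(I-\Pi_k)\|\le M\zeta_k+o(1)$. Hence

$$|\mathrm{tr}A-\mathrm{tr}\,\mathsf G|\le C\{1+k+(\zeta_k+o(1))\,\mathrm{tr}\,\mathsf G\}.$$

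Again by (4.2), $\mathsf G_{\nu\nu}=a_\nu\{1+O(\zeta_{\nu-1})\}+o(1)$ uniformly in $\nu$. Use this for $\nu\le T\lambda^{-1/r}$. By (2.1), the remaining diagonal entries sum to at most $CT^{1-r}\lambda^{-1/r}$. Letting $T$ and $k$ grow gives $\mathrm{tr}A=S_1\{1+o(1)\}$.

Substituting this and (4.4) in (1.2) proves (4.1). □

Let $(\hat\lambda,\hat W)$ minimize $V_\alpha$ over $\Lambda_n\times\mathcal W$. Put $\hat\kappa=\kappa(\hat W)$ and

$$\mathcal E_n=\frac{L(\hat\lambda,\hat W)}{\inf_{\lambda\in\Lambda_n}L(\lambda,\hat W)} .$$

The selection is *asymptotically optimal* if $\mathcal E_n\to1$ in probability.

**Theorem 4.2** *Assume C.1–C.3, and suppose $\hat\kappa\to\kappa_*$ in probability. The selection is asymptotically optimal if and only if $\kappa_*=\alpha$. If $\kappa_*>2\alpha r/(r+1)$, then $\hat\lambda/\lambda_*\to1$ and $\mathcal E_n\to\infty$ in probability.*

*Proof.* Hold $W=\hat W$ fixed, and put $R_1=R+2s(\alpha-\hat\kappa)S_1/n$. By Theorem 4.1,

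$$R_1(\hat\lambda)\le R_1(\lambda)+o_p\{R(\lambda)+R(\hat\lambda)\}\quad\text{uniformly over }\lambda\in\Lambda_n .\tag{4.5}$$

Since $S_1/n=O_p(R)$, the condition $\kappa_*=\alpha$ gives optimality.

Conversely, suppose $\mathcal E_n\to1$ and $\kappa_*\ne\alpha$. Then (4.5) holds for $R$ as well as for $R_1$, and $R(\hat\lambda)=O_p(n^{-r/(r+1)})$. By (2.2), $\hat\lambda e^{\pm1}\in\Lambda_n$ with probability tending to one.

As functions of $\log\lambda$, both $R$ and $R_1$ have second derivatives of order $R$, and $R$ changes by a bounded factor over a unit interval. Their first derivatives at $\hat\lambda$ are therefore both $o_p(R)$. These derivatives differ by $2s(\alpha-\hat\kappa)(S_1-S_2)/n$, so $\hat\lambda^{-1/r}/n=o_p(R(\hat\lambda))$.

Put $\mathcal R(t)=\min_{\lambda\le1}\{B+t\lambda^{-1/r}\}$. For a suitable constant $C$, with probability at least $1/2$,

$$\mathcal R(2C/n)\le B(\hat\lambda)+2C\hat\lambda^{-1/r}/n\le\{1+o(1)\}\mathcal R(C/n).$$

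The outer terms are nonrandom. Iterating along $n=2^j$ gives $\mathcal R(C2^{-j})\ge2^{-o(j)}$, which contradicts $\mathcal R(t)=O(t^{r/(r+1)})$.

For the last assertion, (2.2) gives

$$R_1=B+s\{2\alpha-\hat\kappa(1+1/r)+o_p(1)\}S_1/n .$$

The coefficient of $S_1/n$ is negative, and $B=o(S_1/n)$ at $\lambda_*$. So (4.5) forces $S_1(\hat\lambda)/S_1(\lambda_*)\to1$. The loss is then of order $n^{\beta_0/r-1}$, against an optimum of $O_p(n^{-r/(r+1)})$. □

### 4.2 Models with a Nugget

**Theorem 4.3** *Let $\alpha=1$, fix $t_0>0$, and assume C.1–C.3 for $\mathcal W\cup\{I\}$. Write $L_I=\inf_{\Lambda_n}L(\lambda,I)$.*

*(a) On the event that $\hat W_t\in\mathcal W$ for all $|t|\le t_0$,*

$$\mathcal E_n=1+o_p(1),\qquad L(\hat\lambda,\hat W)\le\{1+o_p(1)\}L_I .$$

*(b) On the event that $\hat W_t\in\mathcal W$ for all $0\le t\le t_0$,*

$$L(\hat\lambda,\hat W)\le\Big\{\frac{r^2}{r^2-1}+o_p(1)\Big\}L_I .$$

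*Proof.* By Theorem 4.1, $\ell(\hat W)\le\inf_{\mathcal W}\ell+o_p(1)$. Lemma 3.1 then gives

$$t(1-\hat\kappa)+4M^2t^2\ge-o_p(1)$$

for all small admissible $t$. Hence $\hat\kappa=1+o_p(1)$ in case (a), and $\hat\kappa\le1+o_p(1)$ in case (b).

In case (a), (4.5) yields $\mathcal E_n=1+o_p(1)$. By (3.1), $v(\hat W)\le\hat\kappa^2\sigma_\epsilon^2$, and $v(I)=\sigma_\epsilon^2$. Theorem 4.1 now gives the comparison with $L_I$.

In case (b), $R_1\ge R\{1-o_p(1)\}$. Put $k=r/(r-1)$. Then (4.5) and (2.2) show that, for every $\lambda\in\Lambda_n$,

$$R(\hat\lambda,\hat W)\le\{1+o_p(1)\}\big[B+s\{\hat\kappa+2k(1-\hat\kappa)\}S_2/n\big].$$

By (3.1), $s\le\hat\kappa\sigma_\epsilon^2$. Finally,

$$\max_\kappa\kappa\{\kappa+2k(1-\kappa)\}=\frac{k^2}{2k-1}=\frac{r^2}{r^2-1}.\qquad\square$$

Part (a) also quantifies the gain from modeling the correlation. Since $|\hat W|\le1$, the effective noise variance satisfies $v(\hat W)\le\exp(\inf\ell)+o_p(1)$. The right side is the generalized variance of the best working model, however poorly that model fits.

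We now verify the conditions. In Example 1.1, suppose that $\gamma$ ranges over a compact set of fixed dimension and that $\mathrm{tr}\Psi(\gamma)\le Cn$. Suppose also that $\Psi$ is Lipschitz with a constant bounded by a power of $n$. Then C.2 holds with $M=1+C/\delta_*$. Part (b) always applies, and part (a) applies when the fitted $\delta$ stays away from $\delta_*$. Condition C.2 also holds in Examples 1.2 and 1.3, for compact parameter sets and bounded cluster sizes.

Condition C.3 holds in each of the following cases.

1. The errors satisfy $\sup_iE|\epsilon_i|^3<\infty$ and $1/\sigma_\epsilon^2=O_p(1)$, and every $W$ satisfies $W\ge cI$ and has bounded absolute row sums. Indeed, $s\ge c\sigma_\epsilon^2$ and $\max|\epsilon_i|=O_p(n^{1/3})$. This covers Examples 1.2 and 1.3, with no assumption on the dependence of the errors.
2. The errors are centered Gaussian with covariance eigenvalues bounded above and below, and $\mathcal W$ satisfies C.2. The entries of $\tilde W\boldsymbol\epsilon$ then have bounded variances, and $Es\ge c$. The Gaussian and Hanson–Wright tail bounds, with a union bound over the cover in C.2, give C.3.

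### 4.3 Stationary Models

From now on, $\int$ denotes the average over $\omega\in(-\pi,\pi]$. Let $W_\gamma^{-1}$ be proportional to the Toeplitz matrix with symbol $f_\gamma$, where $\gamma$ ranges over a compact set $\Gamma\subset\mathbb R^d$. Call the model *regular* if:

- $f_\gamma(\omega)$ is positive, even in $\omega$, and twice continuously differentiable in $(\gamma,\omega)$;
- no two members are proportional;
- $f_\gamma,\partial_1f_\gamma,\dots,\partial_df_\gamma$ are linearly independent at each interior $\gamma$.

Let the errors be centered, stationary and Gaussian, with a positive continuous spectral density $f_0$. Conditions C.2 and C.3 then hold. The Szegő trace formulas and equicontinuity give, uniformly in $\gamma$ and in probability,

$$\ell\to\ell_\infty=\log\int\frac{f_0}{f_\gamma}+\int\log f_\gamma,\qquad \kappa\to\kappa_\infty=\frac{\int f_0f_\gamma^{-2}}{\int f_0f_\gamma^{-1}\int f_\gamma^{-1}} .\tag{4.6}$$

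By Theorem 4.1, $\hat\gamma$ approaches the set of minimizers of $\ell_\infty$. If the model is correct, $\kappa_\infty=1$ there, and the score with $\alpha=1$ is optimal. Call the model *robust* if this score is asymptotically optimal for every $f_0$ for which all minimizers of $\ell_\infty$ are interior.

**Theorem 4.4** *Under C.1, a regular model is robust if and only if, for every interior $\gamma$ and all small $|t|$, $f_\gamma+t$ is proportional to a member of the model. Otherwise optimality fails for some $f_0$ arbitrarily close to a member.*

*Proof.* Suppose the condition holds. At an interior minimizer, the derivative of $\ell_\infty$ along $f_\gamma+t$ vanishes. This says that $\kappa_\infty=1$, so Theorem 4.2 gives robustness.

For the converse, fix an interior $\gamma$. Let $h$ be the residual of $1/f_\gamma$ after $L^2$ projection on $1,\partial_1\log f_\gamma,\dots,\partial_d\log f_\gamma$, and take $f_0=f_\gamma(1+th)$. The gradient of $\ell_\infty$ vanishes at $\gamma$ for every small $t$.

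At $t=0$, Jensen's inequality makes $\gamma$ the unique minimizer. The Hessian there is the covariance matrix of the functions $\partial_j\log f_\gamma$, which is positive definite. So $\gamma$ remains the unique minimizer for small $t$. At this minimizer,

$$\kappa_\infty=1+t\int h^2\Big/\int f_\gamma^{-1}.$$

By Theorem 4.2, optimality fails for small $t\neq0$ unless $h=0$.

If $h=0$ at every interior point, then $1=c_0(\gamma)f_\gamma+\sum_jc_j(\gamma)\partial_jf_\gamma$, with continuously differentiable coefficients. Solve $\dot\sigma=c_0(\gamma)$ and $\sigma\dot\gamma_j=c_j(\gamma)$, starting from $(1,\gamma)$. Along the solution, $d(\sigma f_\gamma)/dt=1$, which is the stated condition. □

**Corollary 4.1** *Let $\Gamma$ be a small ball around a causal, invertible ARMA$(p,q)$ parameter whose polynomials are coprime and whose autoregressive order is exactly $p$. Under C.1, the model is robust if and only if $q\ge p$.*

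*Proof.* Such a model is regular, by the usual identifiability and nonsingular information of coprime ARMA models. Let $\Phi$ and $\Theta$ be the two polynomials. Then

$$f_\gamma+t=\frac{|\Theta|^2+t|\Phi|^2}{|\Phi|^2}.$$

If $q\ge p$, spectral factorization of the numerator gives a nearby member of the model. If $q<p$ and $t\ne0$, the fraction is in lowest terms and its numerator has degree $p$, so it is not ARMA$(p,q)$. □

### 4.4 AR(1) Model

Let the errors of Section 4.3 have lag-one autocorrelation $\gamma_1$, interior to $\Gamma$, and lag-two partial autocorrelation $\pi_2$. Under an AR(1) working model, $\hat\gamma\to\gamma_1$. The lag-two autocorrelation is $\gamma_1^2+\pi_2(1-\gamma_1^2)$, so (4.6) gives

$$\kappa_*=1+\frac{2\gamma_1^2\pi_2}{1+\gamma_1^2}.$$

Thus the score with $\alpha=1$ is optimal only if $\gamma_1\pi_2=0$.

As the errors range over AR(2) processes, $\kappa_*$ fills $(0,2)$. For cubic splines, $\hat\lambda$ collapses to $\lambda_*$ when $\kappa_*>8\alpha/5$. This inequality can be met exactly when $\alpha<5/4$. For example, $\gamma_1=0.9$ and $\pi_2=0.8$ give $\kappa_*\approx1.72$, and collapse at $\alpha=1$.

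## 5 Unrestricted Minimization

We now let $\lambda$ range over $(0,\infty]$, in a design for which the limit of the score can be computed. The $x_i$ are the points $1/n,\dots,1$ in uniformly random order, independent of the errors. The estimate is the periodic cubic spline, and $\eta_0$ is periodic with $J(\eta_0)<\infty$.

The matrix $W_\gamma^{-1}$ is Toeplitz, with a positive, even, continuous symbol $f_\gamma$. The symbol is Lipschitz in $\gamma$ on a compact set $\Gamma\subset\mathbb R^d$, and is normalized by $\int\log f_\gamma=0$. The model is correct: $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2W_{\gamma_0}^{-1})$ with $\gamma_0\in\Gamma$. We take $\alpha>0$.

The selected fit $\hat\eta$ is *consistent* if $n^{-1}\sum\{\hat\eta(x_i)-\eta_0(x_i)\}^2\to0$ in probability. It *breaks down* if, with probability tending to one, both this loss and $\mathrm{tr}A/n$ exceed a positive constant.

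### 5.1 General Theory

In terms of fitted values, the penalty is $\vartheta\boldsymbol\eta^TQ\boldsymbol\eta$ with $\vartheta=n^4\lambda$. Here $Q$ is a randomly permuted circulant matrix with symbol

$$\psi(\omega)=\frac{12(1-\cos\omega)^2}{2+\cos\omega}.$$

Thus $A=W^{1/2}(W+\vartheta Q)^{-1}W^{1/2}$.

Put $\mu_0(t)=\int(1+t\psi)^{-1}$ and $\beta=-d\log\mu_0/d\log t$. Substituting $y=\cot(\omega/2)$ and writing $w=(3+144t)^{1/2}$ gives

$$\mu_0=\frac2\pi\int_0^\infty\frac{(1+3y^2)\,dy}{3y^4+4y^2+1+48t}=\Big(1+\frac1w\Big)\sqrt{\frac3{4+2w}},$$

$$4\beta=\frac{w^4+3w^3+w^2-9w-12}{w^4+3w^3+2w^2}.$$

So $\beta<1/4$, and $\beta\to1/4$ as $\mu_0\to0$. Also $\beta=1-\int(1+t\psi)^{-2}/\mu_0\le1-\mu_0$.

For $\gamma\in\Gamma$ and $\tau>0$, define

$$a=\frac{\tau}{f_\gamma+\tau},\qquad \mu=\int a,\qquad \bar a=\frac{\int a^2}{\mu},\qquad \chi=\frac{\mu}{1-\mu}.$$

Let $t$ solve $\mu_0(t)=\mu$, evaluate $\beta$ there, and set

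$$H=\frac1\beta-\chi,\qquad \frac1u=\bar a+(1-\bar a)H.\tag{5.1}$$

The two bounds on $\beta$ give $H\ge\max(1,4-\chi)$, so $0<u\le1$. Finally, put

$$\Delta(\gamma,\tau)=\log\int\frac{f_{\gamma_0}(1-ua)}{f_\gamma+\tau}+2\alpha\chi.\tag{5.2}$$

The denominator shows how the spline enters: it adds a nugget $\tau$ to the working spectrum.

**Lemma 5.1** *For each $\gamma$, the map $\tau\mapsto\vartheta=t\chi/\tau$ is a bijection of $(0,\infty)$. Put $\Omega=W_\gamma^{1/2}W_{\gamma_0}^{-1}W_\gamma^{1/2}$. For fixed $(\vartheta,\gamma)$, in probability,*

$$\frac1n\mathrm{tr}A\to\mu,\qquad \frac1n\mathrm{tr}\{\Omega(I-A)^2\}\to\int\frac{f_{\gamma_0}(1-ua)}{f_\gamma+\tau}.$$

*Proof.* We have $d\log\mu/d\log\tau=1-\bar a$. Hence

$$\frac{d\log\vartheta}{d\log\tau}=-\frac{1-\bar a}{\beta}+\frac{1-\bar a}{1-\mu}-1=-\frac1u\le-1,\tag{5.3}$$

which proves the first claim.

Toeplitz matrices differ from the corresponding circulants by $o(n^{1/2})$ in Frobenius norm, so we may replace them by circulants. Then $W$ and $\Omega$ are functions of the cyclic shift $U$. The matrix $Q$ is a function of $U'=PUP^T$, where $P$ is a uniform permutation matrix.

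The pair $(U,U')$ is asymptotically free, by the following standard argument (cf. Nica 1993). Follow one index through a fixed word of alternating nonzero powers of $U$ and $U'$, revealing values of $P$ and $P^{-1}$ as they are needed. Outside an event of probability $O(1/n)$, every value requested is new and the index does not return to its start. The normalized trace of the word is nonnegative, so it tends to zero in probability. By polynomial approximation, our limits may be computed with two free Haar unitaries.

We use the subordination theorem of Biane (1998), at a point below the spectrum. Let $X>0$ be invertible, let $Y\ge0$, and let $\mathcal B$ be an algebra that contains $X$ and is free from $Y$. Write $\varphi$ for the trace and $E_{\mathcal B}$ for the conditional expectation. The theorem provides real numbers $\xi_1,\xi_2$ with

$$E_{\mathcal B}(X+Y)^{-1}=(X+\xi_1)^{-1},\qquad \varphi\{(X+Y)^{-1}\}=\varphi\{(Y+\xi_2)^{-1}\}=\frac1{\xi_1+\xi_2}.$$

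Take $X=W$ and $Y=\vartheta Q$, with $\mathcal B$ generated by $U$. Then $\xi_1>0$, because $(X+Y)^{-1}\le X^{-1}$ and $Y\ne0$.

With $\tau=1/\xi_1$, the first identity gives $E_{\mathcal B}A=a$. The others give $\xi_2/\xi_1=\chi$ and $\mu=\mu_0(\vartheta/\xi_2)$. Thus $\vartheta=t\chi/\tau$, as in the statement.

Finally, $A(I-A)=-\partial A/\partial\log\vartheta$. By (5.3), $E_{\mathcal B}\{A(I-A)\}=ua(1-a)$. Therefore $E_{\mathcal B}(I-A)^2=(1-a)(1-ua)$. Multiplying by $f_{\gamma_0}/f_\gamma$ and integrating completes the proof. □

**Theorem 5.1** *If $\Delta>0$ throughout $\Gamma\times(0,\infty)$, the fit selected by $V_\alpha$ is consistent. If $\Delta<0$ at some point, it breaks down.*

*Proof.* Put $\tilde A=W^{-1/2}AW^{1/2}$ and $B_n=n^{-1}\|W^{1/2}(I-\tilde A)\boldsymbol\eta_0\|^2$. Comparing the noiseless fit with $\eta_0$ in (1.1) gives $B_n\le\lambda J(\eta_0)$.

The matrix $\tilde A$ is bounded, and Lipschitz in $(\log\vartheta,\gamma)$ uniformly in $n$. It varies by $o(1)$ with $\vartheta$ on $(0,1/n]$ and on $[n^5,\infty]$. So the family has nets of any fixed radius with $O(\log n)$ points. Given the design, the normalized quadratic forms below have variance $O(1/n)$. Chebyshev's inequality gives, uniformly in $(\vartheta,\gamma)$,

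$$\mathbf e^TW\mathbf e/n=B_n+\sigma^2n^{-1}\mathrm{tr}\{\Omega(I-A)^2\}+o_p(1).$$

In the same way, the loss differs by $o_p(1)$ from its conditional mean. That mean lies between $c\{B_n+(\mathrm{tr}A/n)^2\}$ and $C\{B_n+\mathrm{tr}A/n\}$. We consider three ranges of $\vartheta$.

*Small $\vartheta$.* Here $\mathbf e=(W+\vartheta Q)^{-1}\vartheta Q\mathbf Y$, and $\|Q\mathbf Y\|^2\ge cn$ with probability tending to one. Also $1-\mathrm{tr}A/n\le C\vartheta$. Hence $V_\alpha\ge2\log\vartheta+c/\vartheta-C$, and the minimizer stays above some $\vartheta_0>0$.

*Intermediate $\vartheta$.* On $[\vartheta_0,\vartheta_1]\times\Gamma$, Lemma 5.1 and equicontinuity give $V_\alpha\to\log\sigma^2+\Delta$ uniformly. In this range $\mathrm{tr}A/n$ is bounded away from zero.

*Large $\vartheta$.* For $\vartheta\ge\vartheta_1$ we have $\mathrm{tr}A/n\le C\vartheta_1^{-1/4}+o(1)$. So

$$V_\alpha=\log\Big\{B_n+\sigma^2\int f_{\gamma_0}/f_\gamma\Big\}+O(\mathrm{tr}A/n)+o_p(1),\tag{5.4}$$

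where $\int f_{\gamma_0}/f_\gamma\ge1$ by Jensen's inequality. The choice $\gamma=\gamma_0$, $\vartheta=n^2$ gives the value $\log\sigma^2+o_p(1)$.

If $\Delta>0$ everywhere, the minimizer exceeds every fixed $\vartheta_1$ with probability tending to one. Then $\mathrm{tr}A/n\to0$, and (5.4) forces $B_n\to0$. The fit is consistent.

If $\Delta<0$ somewhere, (5.4) shows that the minimizer stays below a sufficiently large $\vartheta_1$. The fit breaks down. □

### 5.2 AR(1) and Moving Average Models

**Theorem 5.2** *In the setting of this section, the following hold.*

*(a) For the AR(1) model and $\alpha\ge1$, the fit is consistent for every compact $\Gamma\subset(-1,1)$ and every $\gamma_0\in\Gamma$.*

*(b) For the MA(1) model the same is true if $\alpha\ge49/40$. If $\alpha<49/40$, there is a $\gamma_*<1$ such that, whenever $\gamma_*<|\gamma_0|<1$, the fit breaks down for $\Gamma=[-\bar\gamma,\bar\gamma]$ with $\bar\gamma<1$ close enough to one.*

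*(c) For the MA$(q)$ model and $\alpha<q$, the fit breaks down for some $\gamma_0$ and some compact set $\Gamma$ of invertible parameters.*

*Proof.* (a) Jensen's inequality and $u\le1$ give

$$\Delta\ge2\alpha\chi-2\int\log(1+\tau/f_\gamma).$$

The function $1+\tau/f_\gamma$ is affine in $\cos\omega$. Let its extreme values be $y_1^2$ and $y_2^2$, both at least one. Then

$$\int\log(1+\tau/f_\gamma)=2\log\frac{y_1+y_2}2,\qquad 1-\mu=\frac1{y_1y_2}.$$

Since $y_1+y_2\le1+y_1y_2=2+\chi$, we obtain $\Delta\ge2\alpha\chi-4\log(1+\chi/2)>0$.

(b) By symmetry take $\gamma\ge0$. Factor

$$f_\gamma+\tau=|1-\varrho e^{i\omega}|^2/y,\qquad 0\le\varrho<1 .$$

Then $a=\mu P_\varrho$ and $(f_\gamma+\tau)^{-1}=yP_\varrho/(1-\varrho^2)$, where $P_\varrho$ is the Poisson kernel. We shall use

$$\int P_\varrho\cos\omega=\varrho,\qquad \int P_\varrho^2=\frac{1+\varrho^2}{1-\varrho^2},\qquad \int P_\varrho^2\cos\omega=\frac{2\varrho}{1-\varrho^2}.$$

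Because $\max a<1$, we have $\varrho<y_0$, where

$$y_0=\frac{1-\mu}{1+\mu}=\frac1{1+2\chi}.$$

Matching coefficients in the factorization shows that $y$ is the larger root of

$$X^2-\{1+\varrho^2-\mu(1-\varrho^2)\}X+\varrho^2 .$$

At $X=y_0$ this polynomial equals $\mu(\varrho^2-y_0^2)<0$. Therefore

$$y>y_0,\qquad \bar a=\mu\frac{1+\varrho^2}{1-\varrho^2}<\frac{1+\mu^2}2 .\tag{5.5}$$

Both inequalities become equalities at $\gamma=1$.

Let $w_k=\int(1-ua)(f_\gamma+\tau)^{-1}\cos k\omega$. The integral in (5.2) equals $(1+\gamma_0^2)w_0-2\gamma_0w_1$. Its minimum over $\gamma_0$ is $(w_0^2-w_1^2)/w_0$, attained at $\gamma_0=w_1/w_0$. With $z=u\mu/(1-\varrho^2)=u(\bar a+\mu)/2$,

$$w_0=\frac{y(1-u\bar a)}{1-\varrho^2},\qquad w_0\pm w_1=\frac{y(1\pm\varrho)\{1-z(1\pm\varrho)\}}{1-\varrho^2}.$$

By (5.1), $u/(1-u\bar a)=1/\{(1-\bar a)H\}$. The minimum therefore equals $y(1-D)$, where

$$D=u\mu\Big\{1+\frac{\bar a-\mu}{2(1-\bar a)H}\Big\}.\tag{5.6}$$

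From (5.5) and $H\ge\max(1,4-\chi)$, we get

$$\frac{\bar a-\mu}{1-\bar a}\le\frac1{1+2\chi},\qquad (1+2\chi)H\ge4,$$

$$\frac1u\ge\frac{1+\mu^2+(1-\mu^2)(4-\chi)}2=\frac{(1-\mu)(5+4\mu)}2 .$$

Hence $D\le\frac25\chi\cdot\frac98=\frac9{20}\chi$. Using $u\le1$ and $H\ge1$ instead gives $1-D\ge3/\{4(1+\chi)\}$.

Now let $\alpha\ge49/40$. For $0<\chi\le1$,

$$\Delta\ge\log\Big(1-\frac{9\chi}{20}\Big)-\log(1+2\chi)+\frac{49\chi}{20}.$$

The right side vanishes at zero. Its derivative is

$$\chi\Big\{\frac4{1+2\chi}-\frac{(9/20)^2}{1-9\chi/20}\Big\}>0,$$

so $\Delta>0$. For $\chi\ge1$,

$$\Delta\ge\frac{49\chi}{20}-\log\Big\{\frac43(1+\chi)(1+2\chi)\Big\}.$$

This bound is increasing, and equals $2.45-\log8>0$ at $\chi=1$. Theorem 5.1 gives consistency.

For sharpness, note that (5.2) extends continuously to $\gamma=1$. Take $\gamma=1$ and $\gamma_0=w_1/w_0$, and let $\tau\to0$. Then $\chi\to0$, $\bar a\to1/2$, $H\to4$ and $u\to2/5$. By (5.5) and (5.6),

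$$\Delta=\Big(2\alpha-\frac{49}{20}\Big)\chi+o(\chi),$$

which is negative for small $\tau$ if $\alpha<49/40$.

The ratio $w_1/w_0=\varrho(1-2z)/\{1-z(1+\varrho^2)\}$ is continuous in $\tau$ and less than one. It tends to one, because $\varrho\to1$ and $z\to1/10$. So these values of $\gamma_0$ cover an interval $(\gamma_*,1)$. For each of them, $\Delta$ remains negative for $\gamma<1$ near one. Theorem 5.1 gives breakdown, and negative $\gamma_0$ follows by symmetry.

(c) Take $f_\gamma=|1-\varrho e^{i\omega}|^{2q}$, and let $f_{\gamma_0}$ be proportional to $f_\gamma+\tau$. This is an invertible MA$(q)$ spectrum. By (5.2),

$$\Delta\le2\alpha\chi-\int\log(f_\gamma+\tau).$$

At $\varrho=1$ the integral equals $\int\log(1+\tau/f_\gamma)$. As $\tau\to0$ it is asymptotic to $2q\mu$, because integration by parts gives

$$\int_0^\infty\log(1+y^{-2q})\,dy=2q\int_0^\infty\frac{dy}{1+y^{2q}} .$$

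For $\alpha<q$ the bound on $\Delta$ is therefore negative for some $\tau$. It stays negative for $\varrho<1$ near one, and Theorem 5.1 applies. □

As an illustration, take MA(1) errors with $\gamma_0=0.9$ and $\alpha=1$. Evaluating (5.2) at $\gamma=1$ and $\mu=0.04$ gives $\Delta\approx-0.015$. Breakdown therefore occurs at a value of $\gamma_0$ that Gu and Han used in their simulations. This does not contradict their theorems, which require $\mathrm{tr}A=o(n)$.

## 6 Discussion

The suggestion that nugget models are safe is correct under the conditions of Section 4, and in a stronger sense than was proposed, since the model need not be true. It is false without a cap on the degrees of freedom. The MA(1) model on a compact parameter set has the suggested form, and Theorem 5.2 shows that it can break down.

Two thresholds for cubic splines fall within the empirically recommended range of $\alpha$. The value $5/4$ concerns a wrong AR(1) model, and $49/40$ a correct MA(1) model. Inflation has a price, however. By Theorem 4.2 it forfeits exact optimality whenever $\hat\kappa\to1$, and by Theorem 5.2 even $\alpha=1.4$ can fail for MA(2) errors. The theory favors a free nugget, $\alpha=1$, and a cap.

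The results have limits. Optimality refers to $\lambda$ at the selected $W$; under misspecification, the likelihood need not select the $W$ with the smallest $v$. The constant $49/40$ is proved for the randomly ordered grid, and not for independent design points. Neither setting covers a covariate that is itself the time index, where arbitrary errors cannot be separated from a trend.

## Appendix

We prove Lemma 4.1, conditionally on $\boldsymbol\epsilon$. Put $t=n^{c_1}$ for a small $c_1>0$. Each bound below fails, for fixed $(\lambda,W)$, with probability at most a power of $n$ times $e^{-t}$. We may therefore take a union bound over the cover in C.2 and a grid of mesh $n^{-2}$ in $\log\lambda$.

Passing from this net to all $(\lambda,W)$ costs a negligible amount. This follows from (2.1), from $|\partial\log a_\nu/\partial\log\lambda|\le1$, and from $\|\tilde W-\tilde W'\|\le M^2\|W^{-1}-W'^{-1}\|$.

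*Part (i).* Let $Z$ have rows $(a_\nu^{1/2}\phi_\nu(x_i))_\nu$, with $a_\nu$ evaluated at $\lambda_*$. The rows are centered and have covariance at most $I$. Their squared norms are at most $N_*=Cn^{\beta_0/r}$. We must show that

$$\|Z^T\tilde WZ-EZ^T\tilde WZ\|=o(n).$$

By (2.1), we may keep only the first $K=n^C$ columns.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $X_k$ be independent centered $K\times K$ matrices with norms at most $K_0$. Let $\varsigma^2$ bound both $\|\sum EX_kX_k^T\|$ and $\|\sum EX_k^TX_k\|$. Then $\|\sum X_k\|\le C(\varsigma t^{1/2}+K_0t)$ outside probability $2Ke^{-t}$.

Partition $Z$ into the independent blocks $Z_k$. The matrices $Z_k^T\tilde W_{kk}Z_k$ are nonnegative definite with norms at most $Mm_nN_*$. Their means sum to at most $MnI$. Their sum therefore deviates from its mean by $O\{t(m_nN_*n)^{1/2}\}=o(n)$. The same argument with $I$ in place of $\tilde W$ gives $\|Z\|^2\le2n$.

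Let $W^o$ be $\tilde W$ with its diagonal blocks set to zero. Then $\|W^o\|\le M$, and $Z^TW^oZ$ has mean zero. By the decoupling inequality of de la Peña and Montgomery-Smith (1995),

$$P(\|Z^TW^oZ\|>y)\le C\,P(C\|Z^TW^oZ'\|>y),$$

where $Z'$ is an independent copy of $Z$.

Condition on $Z'$ with $\|Z'\|^2\le2n$, and put $\mathsf H=W^oZ'$. Then $\|\mathsf H\|^2\le Cn$ and $\|\mathsf H\|_F^2\le CnN_*$. The independent centered summands $Z_k^T\mathsf H_k$ have norms at most $C(m_nN_*n)^{1/2}$. Their two variance terms are at most $m_n\|\mathsf H\|_F^2$ and $m_nN_*\|\mathsf H\|^2$. The matrix Bernstein inequality again gives $O\{t(m_nN_*n)^{1/2}\}=o(n)$.

*Part (ii).* By C.1, for centered $h\perp\phi_1,\dots,\phi_k$,

$$\mathrm{Var}\,z(h)=\frac vn\|h\|^2\{1+O(\zeta_k)\}.\tag{A.1}$$

Put $T_j=(\sum a_\nu^jz_\nu^2)^{1/2}$. Since $\zeta_k\to0$ and $S_j\to\infty$ uniformly on $\Lambda_n$, (A.1) gives $ET_j^2=vS_j/n+o(R_0)$.

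The variable $T_j$ is the norm of a sum of independent centered vectors, one for each block. By C.3 their norms are at most

$$K_0=Cm_nn^{-2/3}\lambda^{-1/(2r)}\le Cm_nn^{-1/6}R_0^{1/2}.$$

By (A.1), the variance of the sum in any unit direction is at most $\varsigma^2=C/n\le CR_0n^{-1/(2r+1)}$.

Talagrand's inequality, in the two-sided form of Klein and Rio (2005), states that

$$|T_j-ET_j|\le C\{(\varsigma^2+K_0ET_j)^{1/2}t^{1/2}+K_0t\}$$

outside probability $2e^{-t}$, for every $t>0$. For our $t$ the right side is $o(R_0^{1/2})$. Integrating the tail also gives $\mathrm{Var}\,T_j=o(R_0)$. This proves (ii).

*Part (iii).* Let $h=b$ or $b'$. Then $\|h\|^2\le R_0$ and $J(h)\le J(\eta_0)$. Applying (2.1) with $R_0$ in place of $\lambda$ gives $\sup|h|\le CR_0^{(r-1)/(2r)}$. Bernstein's inequality, (A.1) and $R_0\ge cn^{-2r/(2r+1)}$ now yield

$$\frac{|z(h)|}{R_0}\le C\Big\{\Big(\frac t{nR_0}\Big)^{1/2}+tm_nn^{-2/3}R_0^{-(r+1)/(2r)}\Big\}$$

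$$\le C\big\{t^{1/2}n^{-1/(4r+2)}+tm_nn^{-(r-1)/(6r+3)}\big\}\to0 .$$

For fixed $\nu$, the function $\phi_\nu$ is bounded. The same inequality gives $|z_\nu|\le C\{(t/n)^{1/2}+tm_nn^{-2/3}\}=o(R_0^{1/2})$. □
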